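# Generalized Entropies for Clustering Validation: Information Inequalities and the Universality of the Shannon Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks what changes when Shannon entropy is replaced by another entropy in a distance between clusterings. We first prove that the expectation of any concave nondecreasing function of the surprisal, vanishing at zero, is an almost entropic set function. Hence every linear information inequality, including every non-Shannon one, holds for the Pal entropy and for all Tsallis entropies of order $q\ge1$. Each such inequality also strengthens to a stochastic dominance between surprisals. We then prove a converse: the triangle law forces an entropy into this class up to an absolute constant factor. The factor is 48 for arbitrary concave entropies under averaged conditioning, and 3 for sum-form entropies under conditioning by differences. It follows that all these distances embed into the Shannon distance with distortion bounded independently of the entropy and the data set. Finally, we show that a Tsallis entropy satisfies all linear rank inequalities exactly when $q\ge2$.

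**Index Terms**—Clustering validation, partition entropy, non-Shannon inequalities, Tsallis entropy, variation of information.

## 1 Introduction

External validation scores a clustering by its distance from a reference partition. A standard choice is the Shannon distance, or variation of information [15], [21]. Many alternatives come from substituting another entropy for Shannon's [23], [24]. Luo et al. [16] gave a common framework for such distances, based on two forms of conditional entropy, together with sufficient conditions for the triangle law. Their experiments favored the normalized Shannon distance among four candidates.

Two basic questions remain. The first is what the framework contains. Classical characterizations of entropy assume an identity such as additivity [1], whereas the triangle law is only an inequality. Comparison results such as [22] concern a few particular distances.

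The second question is which laws of Shannon entropy survive the substitution. Tsallis entropies of order $q\ge1$ are monotone and submodular [7], [10], and these basic inequalities are the unconditional constraints used in the Tsallis entropy-vector method [25]. Shannon entropy, however, obeys infinitely many further inequalities [18], [27]. Their usual proofs rely on conditional independence making a conditional mutual information vanish, which fails for Tsallis entropies [25]. For the closely related Rényi entropies, no homogeneous inequality survives beyond nonnegativity and monotonicity [14]. Integer orders $q\ge 2$ are easy, since they give coverage functions, which have entropic representations (see, e.g., [13]). We know of no earlier result of this kind for noninteger orders.

In this paper, we answer both questions through one class of entropies,
$$\mathcal H_\psi(p)=\sum_i p_i\,\psi(-\ln p_i),$$
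where $\psi$ is concave and nondecreasing and $\psi(0)=0$. We call them *surprisal entropies*. The results are as follows.

1. Every surprisal entropy satisfies every linear inequality that Shannon entropy satisfies, in any number of variables (Theorem 1).
2. Up to absolute constant factors, there are no other entropies with the triangle law. This holds for all concave entropies under the first form of conditioning, and for all sum-form entropies under the second (Theorems 2 and 3). Without the sum-form assumption, the second form can approximate every polymatroid (Theorem 4).
3. The Shannon distance is universal: all distances classified in item 2 embed into it with bounded distortion, also after normalization (Theorem 5 and Corollary 3). This includes every example in [16].
4. Tsallis entropies satisfy all inequalities for ranks of subspaces exactly when $q\ge2$ (Theorem 6).

The main tool taken from earlier work is Matúš's convolution theorem [19], [20]. It is known to allow truncation of an entropy function. We apply it to the indicators of the individual objects, and find that it then truncates the surprisal *inside* the expectation.

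**Overview.** Section 2 fixes the notation. Section 3 proves that information inequalities transfer, and Section 4 proves the converse results. Section 5 treats universality and normalization. Section 6 examines the Tsallis family, and Section 7 concludes.

## 2 Basic Concepts

A *data set* is a finite nonempty set $A$ with the uniform distribution. The *mass* of a subset is its probability, and $\mathbb E$ denotes expectation. We write $PART(A)$ for the set of partitions of $A$, $\pi\wedge\sigma$ for the common refinement, and $\sigma_B$ for the partition that $\sigma$ induces on $B\subseteq A$. We put $t_+=\max(t,0)$ and $0\ln0=0$.

**Entropies.** An *entropy* is a real function $\mathcal H$ of finite probability vectors that is unchanged by permuting entries or appending zeros. We subtract a constant so that $\mathcal H(1)=0$. Its value on the block masses of $\pi$ is denoted by $\mathcal H(\pi)$. It has *sum form* if $\mathcal H(p)=\sum_i f(p_i)$, with $f$ continuous on $[0,1]$ and $f(0)=f(1)=0$.

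**Distances.** Following [16], define
$$\mathcal C^1(\pi,\sigma)=\sum_{B\in\pi}\frac{|B|}{|A|}\mathcal H(\sigma_B),\qquad \mathcal C^2(\pi,\sigma)=\mathcal H(\pi\wedge\sigma)-\mathcal H(\pi),$$
and $d^j(\pi,\sigma)=\mathcal C^j(\pi,\sigma)+\mathcal C^j(\sigma,\pi)$ for $j=1,2$. For Shannon entropy $H$, both give the Shannon distance $d_{sha}$. The *triangle law* means the triangle inequality on every data set. Distinct partitions may be at distance zero.

A *partition entropy* [16], [17] is a Schur-concave entropy whose conditional entropy does not increase when its first argument is refined and does not decrease when its second argument is refined. For $\mathcal C^1$, these are exactly the concave entropies [16, Theorem 1].

**Information inequalities.** Let $(X_i)_{i\in E}$ be a finite family of finite-valued random variables, and let $X_S=(X_i)_{i\in S}$. The function $S\mapsto H(X_S)$ is called *entropic*, and limits of such functions are *almost entropic*. The almost entropic functions on $E$ form a closed convex cone [26, Theorem 1].

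An *information inequality* is an inequality $\sum_S c_Sh(S)\ge0$ valid for all entropic $h$, and hence for all almost entropic $h$. A *polymatroid* is a nondecreasing submodular set function with $h(\emptyset)=0$. An information inequality is *non-Shannon* if some polymatroid violates it.

Partitions of a data set are random variables, with $X_S$ corresponding to $\pi_S=\bigwedge_{i\in S}\pi_i$ and $\pi_\emptyset=\{A\}$. Every distribution with rational probabilities arises in this way.

**Definition 1.** *A Shannon metric on a finite set $E$ is a pointwise limit of functions $(i,j)\mapsto d_{sha}(\rho_i,\rho_j)$, where the $\rho_i$ are partitions of a common data set. A function $d$ on $E\times E$ embeds into the Shannon distance with distortion $K$ if $\delta\le d\le K\delta$ for some Shannon metric $\delta$.*

The Shannon metrics are the closure of the image of the almost entropic cone under the linear map
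$$h\mapsto\big(2h(\{i,j\})-h(\{i\})-h(\{j\})\big)_{i,j}.$$
They therefore form a closed convex cone.

## 3 From Shannon Entropy to Surprisal Entropy

In this section, we show that every information inequality holds for every surprisal entropy.

### 3.1 Surprisal Entropy

If $x$ lies in the block $B$ of $\pi$, its *surprisal* is $\imath_\pi(x)=\ln(|A|/|B|)$. For a random variable $X$ with law $p$, the surprisal is $-\ln p(X)$.

**Definition 2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\psi(0)=0$. Its surprisal entropy $\mathcal H_\psi$ is the expectation of $\psi$ of the surprisal. The associated conditional entropies and distances are $\mathcal C^j_\psi$ and $d^j_\psi$. For $\psi(t)=\min(t,L)$ we use the subscript $[L]$.*

On any finite set of arguments $0=t_0<t_1<\dots<t_r$, we have
$$\psi(t)=\sum_{j=1}^r(s_j-s_{j+1})\min(t,t_j),\tag{1}$$
where $s_j$ is the slope of the chord over $[t_{j-1},t_j]$ and $s_{r+1}=0$. All coefficients in (1) are nonnegative.

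### 3.2 Transfer of Information Inequalities

The following lemma is due to Matúš [19]; see also [20, Lemma 3]. We include the standard random binning proof.

**Lemma 1.** *Let $g$ be almost entropic on a disjoint union $E\cup A$, and let $c\ge0$. Put*
$$g^*(S)=\min_{D\subseteq A}\{g(S\cup D)+c|A\setminus D|\},\qquad S\subseteq E.$$
*Then $g^*-g^*(\emptyset)$ is almost entropic.*

**Proof.** By induction we may assume $|A|=1$. By continuity we may assume that $g$ is the entropy function of variables $(X_i)_{i\in E}$ and $Y$.

Take $m$ independent copies of these variables. Let $F$ be an independent, uniformly random map from the values of $Y^m$ to a set of size $M=\lceil e^{mc}\rceil$, and put $W=F(Y^m)$. Then
$$H(W\mid X_S^m,F)\le\min\{\ln M,\ mH(Y\mid X_S)\}.$$
For fixed values $x,y$ of $X_S^m,Y^m$, the quantity $\sum_{y'}p(y'|x)\mathbf 1[F(y')=F(y)]$ has mean at most $p(y|x)+1/M$ over $F$. Jensen's inequality gives
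$$H(W\mid X_S^m,F)\ge\mathbb E\min\{-\ln p(Y^m|X_S^m),\ \ln M\}-\ln2.$$
By the law of large numbers, $H(W\mid X_S^m,F)/m\to\min\{c,H(Y\mid X_S)\}$. Consequently,
$$\frac{H(X_S^m\mid W,F)}m=g(S)+\frac{H(W\mid X_S^m,F)-H(W\mid F)}m\longrightarrow g^*(S)-g^*(\emptyset).$$
As a function of $S$, the left side is a nonnegative combination of entropic functions. □

**Theorem 1.** *For every surprisal entropy and every finite family $(X_i)_{i\in E}$ of finite-valued random variables, the function $S\mapsto\mathcal H_\psi(X_S)$ is almost entropic. In particular, it satisfies every information inequality.*

**Proof.** Only finitely many surprisals occur, so by (1) it suffices to treat $\mathcal H_{[L]}$. This entropy is continuous. We may therefore assume that the variables are partitions $\pi_i$ of a data set $A$. By replicating every object equally often, we may also assume $N=|A|\ge e^L$.

For each $x\in A$, adjoin the indicator of $\{x\}$ as a new random variable. Let $g$ be the Shannon entropy function of the enlarged family, indexed by $E\cup A$. Revealing the indicators in $D\subseteq A$ turns the objects of $D$ into singletons. With $k_B=|B\setminus D|$, this gives
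$$g(S\cup D)=\ln N-\frac1N\sum_{B\in\pi_S}k_B\ln k_B.$$
Choose $c=(\ln N-L)/N\ge0$. Since $|A\setminus D|=\sum_Bk_B$,
$$g(S\cup D)+c|A\setminus D|=\ln N-\frac1N\sum_{B\in\pi_S}k_B\Big(L+\ln\frac{k_B}N\Big).$$

As $D$ varies, the numbers $k_B$ range independently over $\{0,\dots,|B|\}$. The function $k\mapsto k(L+\ln(k/N))$ is convex, so its maximum is attained at $0$ or at $|B|$. Hence
$$g^*(S)=\ln N-\mathbb E(L-\imath_{\pi_S})_+=\ln N-L+\mathcal H_{[L]}(\pi_S).$$
Thus $\mathcal H_{[L]}(\pi_S)=g^*(S)-g^*(\emptyset)$, and Lemma 1 applies. □

After scaling and adding weight to $S=\emptyset$, every information inequality can be written with a probability vector of coefficients on each side. It then compares the means of two surprisals. Theorem 1 compares their distributions.

**Corollary 1.** *Let $\sum_S\alpha_SH(X_S)\ge\sum_S\beta_SH(X_S)$ be an information inequality, where $\alpha$ and $\beta$ are probability vectors. Let $Z_\alpha$ be the surprisal of $X_S$, with $S$ drawn independently from $\alpha$, and define $Z_\beta$ likewise. Then $\mathbb E\psi(Z_\alpha)\ge\mathbb E\psi(Z_\beta)$ for every concave nondecreasing $\psi$. That is, $Z_\alpha$ dominates $Z_\beta$ in the second-order stochastic sense.*

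**Proof.** Apply Theorem 1 to $\psi-\psi(0)$. □

**Corollary 2.** *On every data set, $d^2_\psi$ is a Shannon metric. Both $d^1_\psi$ and $d^2_\psi$ satisfy the triangle law.*

**Proof.** The claims about $d^2_\psi$ follow from Theorem 1 with $E=PART(A)$. For $d^1_\psi$, we use [16, Corollary 1]: a concave entropy $\sum_ip_ig(p_i)$ with $g(xy)\le g(x)+g(y)$ gives the triangle law for $d^1$. The function $\min(-x\ln x,Lx)$ is concave, so $\mathcal H_\psi$ is concave by (1). Also, $\psi$ is subadditive. □

### 3.3 Examples of Surprisal Entropy

Table 1 lists some entropies covered by Theorem 1.

**TABLE 1. Examples of Surprisal Entropy**

| Name | Entropy | $\psi(t)$ |
|---|---|---|
| Shannon | $\mathcal T_1=-\sum p_i\ln p_i$ | $t$ |
| Tsallis, $q>1$ (Gini for $q=2$) | $\mathcal T_q=\frac{1-\sum p_i^q}{q-1}$ | $\frac{1-e^{-(q-1)t}}{q-1}$ |
| Pal | $\sum p_ie^{1-p_i}-1$ | $\exp(1-e^{-t})-1$ |
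| Fractional moment, $0<r<1$ | $\sum p_i(-\ln p_i)^r$ | $t^r$ |
| Truncated | $\sum p_i\min(-\ln p_i,L)$ | $\min(t,L)$ |

The class also contains every sum-form entropy with $f''\le0$ and $f'''\le0$, which is the sufficient condition of [16, Theorem 2]. Indeed, put $x=e^{-t}$ and $\psi(t)=f(x)/x$. Then $\psi'(t)=x^{-1}\int_0^x(-uf''(u))\,du$, which is nonnegative and nondecreasing in $x$.

## 4 From the Triangle Law to Surprisal Entropy

In this section, we prove converses to Corollary 2 for the two forms of conditioning. We then show where the converse stops.

### 4.1 The Case of $\mathcal C^1$

No sum form is assumed here. For example, the Goodman–Kruskal entropy $1-\max_ip_i$ is included.

**Theorem 2.** *Let $\mathcal H$ be a concave entropy whose distance $d^1$ satisfies the triangle law. Then there is a surprisal entropy with $\mathcal H\le\mathcal H_\psi\le48\mathcal H$. Consequently, $d^1\le d^1_\psi\le48d^1$.*

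**Proof.** Concavity and symmetry make $\mathcal H$ Schur-concave. Thus $\mathcal H\ge0$, merging entries does not increase $\mathcal H$, and the uniform vector maximizes $\mathcal H$ on each simplex.

Apply the triangle law to $\{A\}$, a partition, and a refinement of that partition. This gives the grouping inequality
$$\mathcal H\big((p_iq_{j|i})_{i,j}\big)\le\mathcal H(p)+\sum_ip_i\mathcal H(q_{\cdot|i})\tag{2}$$
for rational probabilities. It extends to real probabilities, because a concave function is continuous on the relative interior of each face of a simplex.

For $y>0$, define the *profile*
$$w(y)=\inf\{\mathcal H(p):\max_ip_i\le1/y\}.$$
It is nondecreasing and vanishes for $y\le1$. For $y\ge1$, Schur-concavity shows that the infimum is attained at $(1/y,\dots,1/y,r)$ with $0\le r<1/y$. In particular, $w(k)$ is the entropy of the uniform vector of length $k$.

Put $a=w(2)$. Applying (2) to product distributions gives
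$$w(yz)\le w(y)+w(z),\qquad w(y)\le ay.\tag{3}$$
The second bound follows from the first, since $\lceil\log_2y\rceil\le y$ for $y\ge1$. If $a=0$, then $\mathcal H=0$ and there is nothing to prove. Assume $a>0$.

Fix a probability vector with entries $p_1\ge p_2\ge\dots>0$ and $p_1<1$. Put
$$\epsilon=1-p_1,\qquad b=\mathcal H(1-\epsilon,\epsilon),\qquad R=\sum_kp_kw(k),\qquad V=\sum_kp_kw(1/p_k).$$

*Step 1: $\mathcal H(p)\le4V$.* If $p_1\ge1/2$, then $b=w(1/p_1)$. Otherwise $b\le a\le w(1/p_1)$. In both cases $b\le V$. Also $R\le V$, since $p_k\le1/k$.

We identify the index $k$ by a doubling search, in the spirit of [5]. For $j\ge1$, let
$$G_j=\{k\ge2:\ 2^{j-1}a\le w(k)<2^ja\},$$
restricted to the indices of $p$. First split off index 1, at cost $b$ in (2). Then split off $G_1,G_2,\dots$ in turn. Each of these binary splits costs at most $a$ per unit of remaining mass. Finally, split each nonempty $G_j$ into single indices, at cost at most $w(\max G_j)<2^ja$ per unit of mass.

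After the first split, an index $k\in G_j$ is charged at most $ja+2^ja\le3w(k)$. Hence $\mathcal H(p)\le b+3R\le4V$.

*Step 2: $V\le6\mathcal H(p)$.* We first establish
$$w(1/p_1)\le\mathcal H(p),\quad R\le\mathcal H(p),\quad a\epsilon\le\mathcal H(p),\quad\epsilon w(1/\epsilon)\le2\mathcal H(p).\tag{4}$$
The first bound holds by the definition of $w$. For the second, append a zero to $p$ and write it as a mixture of the uniform vectors on $\{1,\dots,k\}$, with weights $k(p_k-p_{k+1})$. Concavity gives
$$\mathcal H(p)\ge\sum_k(p_k-p_{k+1})\,kw(k)\ge\sum_k(p_k-p_{k+1})\sum_{i\le k}w(i)=R.$$

If $\epsilon\ge1/2$, the last two bounds in (4) follow from $w(1/\epsilon)\le a\le w(1/p_1)$. Suppose $\epsilon<1/2$. Then $\mathcal H(p)\ge b\ge2a\epsilon$ by concavity, which gives the third bound.

For the fourth, take $n=\lceil1/\epsilon\rceil\ge3$ independent bits of mean $\epsilon$, and let $W$ be their sum. By (2), their joint law has entropy at most $nb$. Given $W$, this law is uniform, and it has at least $n$ atoms when $0<W<n$. Concavity therefore gives $nb\ge\Pr(0<W<n)\,w(n)$. Since $n\ge3$, we have $\mathbf 1[0<W<n]\ge W-\binom W2$, so
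$$\Pr(0<W<n)\ge n\epsilon\Big(1-\frac{(n-1)\epsilon}2\Big)\ge\frac{n\epsilon}2.$$
Thus $\epsilon w(1/\epsilon)\le\epsilon w(n)\le2b\le2\mathcal H(p)$, and (4) is proved.

We now compare surprisal with rank, as is done for one-to-one codes [2]. For $k\ge2$, factor
$$\frac1{p_k}=\frac1\epsilon\cdot k\cdot k\cdot\frac\epsilon{k^2p_k}.$$
By (3), $w(1/p_k)\le w(1/\epsilon)+2w(k)+a\epsilon/(k^2p_k)$. Multiply by $p_k$, sum, and use $\sum_{k\ge2}k^{-2}<1$ and (4):
$$V\le w(1/p_1)+\epsilon w(1/\epsilon)+2R+a\epsilon\le6\mathcal H(p).$$

*Step 3: a concave majorant.* We use the classical construction for moduli of continuity [8]. Put $v(t)=w(e^t)$, $\psi(0)=0$, and
$$\psi(t)=4\inf_{s>0}(1+t/s)\,v(s)\qquad(t>0).$$
Then $\psi$ is concave and nondecreasing. By (3), $v(t)\le\lceil t/s\rceil v(s)$, so $\psi\ge4v$. Taking $s=t$ gives $\psi\le8v$. Therefore
$$\mathcal H(p)\le4V\le\mathcal H_\psi(p)\le8V\le48\mathcal H(p).$$
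The claim for $d^1$ follows because $d^1$ is a nonnegative combination of values of the entropy. □

The proof shows that the profile is a complete invariant. Two of these distances agree within a constant factor on all data sets if and only if their profiles agree within a constant factor.

### 4.2 The Case of $\mathcal C^2$

We first record an elementary reformulation of the triangle law.

**Lemma 2.** *The distance $d^2$ satisfies the triangle law if and only if, for all partitions,*
$$\mathcal H(\pi\wedge\tau)+\mathcal H(\sigma\wedge\tau)\ge\mathcal H(\pi\wedge\sigma\wedge\tau)+\mathcal H(\tau).\tag{5}$$
*For a sum-form entropy, this holds if and only if*
$$f(a+b)+f(c+e)+f(a+c)+f(b+e)\ge f(T)+f(a)+f(b)+f(c)+f(e)\tag{6}$$
*for all $a,b,c,e\ge0$ with $T=a+b+c+e\le1$.*

**Proof.** The triangle inequality with middle point $\tau$ reads
$$\mathcal H(\pi\wedge\tau)+\mathcal H(\sigma\wedge\tau)\ge\mathcal H(\pi\wedge\sigma)+\mathcal H(\tau).$$
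Replacing $\pi,\sigma$ by $\pi\wedge\tau,\sigma\wedge\tau$ gives (5). Conversely, (5) with $\pi=\sigma$ shows that refinement does not decrease $\mathcal H$. Then (5) implies the displayed inequality.

For a sum-form entropy, split one block of $\tau$ into a $2\times2$ table. Then (5) and continuity give (6).

For the converse, put $G(a,b)=f(a)+f(b)-f(a+b)$. Inequality (6) says that $G(a+c,b+e)\ge G(a,b)+G(c,e)$. If $\sigma$ has two blocks, $\mathcal C^2(\tau,\sigma)$ is a sum of values of $G$, one for each block of $\tau$. It therefore does not increase when $\tau$ is refined. A general $\sigma$ is a common refinement of two-block partitions, and telescoping gives (5). □

**Theorem 3.** *Let $\mathcal H$ be a sum-form entropy whose distance $d^2$ satisfies the triangle law. Then there is a surprisal entropy with $\mathcal C^2\le\mathcal C^2_\psi\le3\mathcal C^2$. Consequently, $d^2\le d^2_\psi\le3d^2$.*

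**Proof.** Taking $e=0$ and $b=c$ in (6) shows that $f$ is concave. Write $f(x)=xv(-\ln x)$. Then $v$ is continuous on $[0,\infty)$, locally Lipschitz on $(0,\infty)$, and zero at 0. Its right derivative is
$$v'(t)=e^tg(t),\qquad g(t)=f(x)-xf'_-(x),\quad x=e^{-t}.$$
Here $g(t)$ is the intercept at zero of a supporting line of $f$ at $x$. By concavity, $g$ is nonnegative and nonincreasing in $t$. In particular, $v(t)=\int_0^tv'$.

Put $\ell=\ln2$ and $J(t)=v(t+\ell)-v(t)$. Taking all four entries in (6) equal to $e^{-t}/4$ gives
$$J(t+\ell)\le J(t)\qquad(t\ge0).\tag{7}$$

We claim that $v'(t)\le3v'(s)$ whenever $0<s\le t$. If $t-s\le\ln3$, this follows from the monotonicity of $g$. Otherwise, choose $r=s+j\ell$, with an integer $j\ge0$, such that $3/2\le e^{t-r}\le3$. By (7),
$$J(r)\le J(s)=\int_s^{s+\ell}e^ug(u)\,du\le e^sg(s)=v'(s).$$
On the other hand,
$$J(r)\ge g(t)\int_r^{\min(t,r+\ell)}e^u\,du=g(t)\min(e^t-e^r,\ e^r)\ge\frac{v'(t)}3.$$
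This proves the claim.

Define $\psi(t)=\int_0^t\sup_{u\ge s}v'(u)\,ds$. This function is concave and nondecreasing, and $v'\le\psi'\le3v'$ almost everywhere. Finally,
$$\mathcal C^2(\pi,\sigma)=\mathbb E\int_{\imath_\pi}^{\imath_{\pi\wedge\sigma}}v'(t)\,dt,\qquad\imath_\pi\le\imath_{\pi\wedge\sigma},$$
and the same formula with $\psi'$ gives $\mathcal C^2_\psi$. □

There is also an exact form of this result. Suppose that the entropies $\sum_ip_iv(-\log p_i)$ have sum form and give the triangle law for $d^2$ in every logarithmic base greater than 1. Then (7) holds for every step $\ell>0$, so $v$ is itself concave and nondecreasing.

### 4.3 Limits of the Converse

The next theorem shows that the factor 3 cannot be replaced by 1. It also shows that, outside the sum form, the triangle law for $d^2$ preserves no non-Shannon inequality in its conditioned form.

**Theorem 4.**

1. *The sum-form entropy with $f(x)=\min\{4x,1,4-4x\}$ gives the triangle law for $d^2$, but violates the Zhang–Yeung inequality.*
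2. *For every polymatroid $h$ on $\{1,\dots,n\}$ and every $\eta>0$, there are a Schur-concave entropy satisfying (5) and partitions $\tau,\pi_1,\dots,\pi_n$ such that $|\mathcal C^2(\tau,\pi_S)-h(S)|\le\eta$ for all $S$.*

**Proof.** For part 1, we check (6). Suppose one of the four row and column sums is at most $1/4$. By symmetry, let it be $c+e$. Then $G(c,e)=0$, and (6) holds because concavity of $f$ makes $G$ nondecreasing in both arguments. Otherwise, all four sums lie in $[1/4,3/4]$. The left side of (6) is then 4, and the right side is at most $4(1-T)+4T=4$.

Now take the well-known four-atom configuration (see [20])
$$\pi_1=12|34,\qquad\pi_2=13|24,\qquad\pi_3=1|234,\qquad\pi_4=123|4.$$
On four objects, the entropy of a nontrivial partition is its number of blocks. So each $\pi_i$ has entropy 2, the pair $\pi_1,\pi_2$ has entropy 4, the other pairs have entropy 3, and all triples have entropy 4. This is the Vámos polymatroid. The Zhang–Yeung inequality [27],
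$$2I(3;4)\le I(1;2)+I(1;34)+3I(3;4|1)+I(3;4|2),$$
would read $2\le0+1+0+0$.

For part 2, let $\tau$ have blocks of rational masses $0<p_1<\dots<p_n$, and put $p_0=0$. Choose $L_j$ with $p_{j-1}<e^{-L_j}<p_j$. For small rational $\epsilon>0$, on a suitable data set, obtain $\pi_i$ from $\tau$ by cutting a piece of mass $\epsilon^i$ from block $i$.

Put $\Delta_{ji}=\mathcal H_{[L_j]}(\pi_i)-\mathcal H_{[L_j]}(\tau)$. Then $\Delta_{ji}=0$ for $i<j$. For $i\ge j$,
$$\Delta_{ji}=\epsilon^i(1+L_j+\ln p_i+o(1)),$$
with a positive leading coefficient. Define
$$Q_j(\rho)=\frac{\mathcal H_{[L_j]}(\rho)-\mathcal H_{[L_j]}(\tau)}{\Delta_{jj}}$$
for any partition $\rho$. Changes in different blocks add, so $Q_j(\tau\wedge\pi_S)\to\mathbf 1[j\in S]$ as $\epsilon\to0$.

Let $\tilde h$ be the multilinear extension of $h$ to $[0,1]^n$, and let $M=\max_jh(\{j\})$. For $z\in\mathbb R^n$, let $\bar z$ be obtained by clipping each coordinate to $[0,1]$, and put
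$$\Phi(z)=\tilde h(\bar z)+M\sum_j\min(z_j,0).$$
Since $h$ is a polymatroid, the partial derivatives of $\tilde h$ lie in $[0,M]$ and are nonincreasing in every coordinate. Hence the right partial derivatives of $\Phi$ are nonnegative and nonincreasing in every coordinate. Thus $\Phi$ is nondecreasing, and
$$\Phi(z+a)+\Phi(z+b)\ge\Phi(z+a+b)+\Phi(z)\qquad(a,b\ge0).\tag{8}$$

We compose, as for deep submodular functions [6]. Let $\mathcal H=\Phi(Q_1,\dots,Q_n)$, shifted so that $\mathcal H(1)=0$. It is Schur-concave because each $Q_j$ is. If $\rho',\rho''$ refine $\rho$, write $Q(\rho)=z$, $Q(\rho')=z+a$ and $Q(\rho'')=z+b$. Theorem 1 gives $a,b\ge0$ and $Q(\rho'\wedge\rho'')\le z+a+b$. So (8) yields (5). By continuity of $\Phi$, $\mathcal C^2(\tau,\pi_S)\to h(S)$. □

## 5 Universality of the Shannon Distance

In this section, we combine the preceding results. The remaining task is to represent $d^1_\psi$, which depends on conditional surprisals and is therefore not covered by Theorem 1 directly.

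### 5.1 The Embedding

**Theorem 5.** *On every data set, each distance in Table 2 embeds into the Shannon distance with the stated distortion $K$.*

**TABLE 2. Distortion of the Embedding into the Shannon Distance**

| Distance | Entropy | $K$ |
|---|---|---|
| $d^2$ | surprisal entropy | $1$ |
| $d^2$ | sum form, with the triangle law | $3$ |
| $d^1$ | surprisal entropy | $8/3$ |
| $d^1$ | concave, with the triangle law | $128$ |

**Proof.** The first two rows follow from Corollary 2 and Theorem 3. The fourth follows from the third and Theorem 2, since $48\cdot8/3=128$. We prove the third.

For partitions $\pi,\sigma$ of $A$, put
$$\alpha=\imath_{\pi\wedge\sigma}-\imath_\pi,\qquad\beta=\imath_{\pi\wedge\sigma}-\imath_\sigma,\qquad m=\max(\alpha,\beta).$$
Then $d^1_\psi(\pi,\sigma)=\mathbb E[\psi(\alpha)+\psi(\beta)]$, so
$$\mathbb E\psi(m)\le d^1_\psi(\pi,\sigma)\le2\,\mathbb E\psi(m).\tag{9}$$
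Only finitely many arguments of $\psi$ occur on $A$. By (1), and since Shannon metrics form a convex cone, we may assume $\psi(t)=\min(t,L)$ with $L>0$.

Put $T_0=\ln|A|+2L$. Replicate every object the same number of times, at least $e^{2L}$. The surprisals of the original partitions do not change, and singletons now have surprisal at least $T_0$.

For $0\le T\le T_0$, obtain $\pi^T$ from $\pi$ by breaking into singletons every block whose surprisal is at most $T-2L$. At every object,
$$(T-\imath_{\pi^T\wedge\sigma^T})_+=(T-\imath_{\pi\wedge\sigma})_+\,\mathbf 1\big[T<\min(\imath_\pi,\imath_\sigma)+2L\big].\tag{10}$$
The integral of (10) over $[0,T_0]$ is $\frac12(2L-m)_+^2$. For $\pi=\sigma$, it is $2L^2$.

By Corollary 2, $(\pi,\sigma)\mapsto d^2_{[T]}(\pi^T,\sigma^T)$ is a Shannon metric for each $T$. Hence so is
$$\delta(\pi,\sigma)=\frac1{4L}\int_0^{T_0}d^2_{[T]}(\pi^T,\sigma^T)\,dT.$$
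Using $\min(t,T)=T-(T-t)_+$ and (10), we obtain
$$\delta(\pi,\sigma)=\mathbb E\chi(m),\qquad\chi(t)=L-\frac{(2L-t)_+^2}{4L}.$$
The function $\chi$ equals $t-t^2/(4L)$ on $[0,2L]$ and equals $L$ afterward. Thus $\frac34\psi\le\chi\le\psi$. With (9), this gives $\delta\le d^1_\psi\le\frac83\delta$. □

Concretely, suppose $d$ separates distinct partitions, and let $K'>K$. Then there are a data set $A'$ and a single map $F:PART(A)\to PART(A')$ such that, for all $\pi$ and $\sigma$,
$$d_{sha}(F\pi,F\sigma)\le d(\pi,\sigma)\le K'd_{sha}(F\pi,F\sigma).$$

### 5.2 Normalized Distances

Scores on different data sets are usually compared after normalization. Luo et al. divide by the range $d_\sigma^{max}=\max_\pi d(\pi,\sigma)$. Another common choice is to divide by an entropy. We set $0/0=0$ in both cases.

**Corollary 3.** *Let $d$ and $K$ be as in Table 2. Then $d(\pi,\sigma)/d_\sigma^{max}$ embeds into the Shannon distance with distortion $4K$, and*
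$$\hat d(\pi,\sigma)=\frac{d(\pi,\sigma)}{\max\{\mathcal H(\pi),\mathcal H(\sigma)\}}$$
*embeds with distortion $2K$.*

**Proof.** In all cases $\mathcal H(\pi)=d(\pi,\{A\})$. Let $u$ be the entropy of the partition into singletons, which is the largest entropy on $A$. The triangle law gives $u/2\le d_\sigma^{max}\le2u$. This proves the first claim.

For the second, we average over thresholds, a standard device for $\ell_1$ metrics [9]. For $R>0$, put $\pi^{(R)}=\pi$ if $\mathcal H(\pi)\le R$, and $\pi^{(R)}=\{A\}$ otherwise. Let $x=\mathcal H(\pi)\le y=\mathcal H(\sigma)$. If $x>0$, then
$$\int_0^\infty d(\pi^{(R)},\sigma^{(R)})\frac{dR}{R^2}=\frac{y-x+d(\pi,\sigma)}y.$$
If $x=0$, the integral equals $\hat d(\pi,\sigma)$. Since $y-x\le d(\pi,\sigma)$, it always lies between $\hat d$ and $2\hat d$.

Now replace $d$ in the integrand by the Shannon metric of Theorem 5. The resulting Shannon metric $\delta'$ satisfies $\delta'/2\le\hat d\le K\delta'$. □

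## 6 The Special Case of Tsallis Entropy

For $0<q<1$, Tsallis entropy already violates subadditivity on two independent fair bits. So Theorem 1 identifies $q=1$ as the exact threshold for information inequalities. In this section, we find a second threshold.

A *linear rank inequality* over a field $\mathbb F$ is a linear inequality valid for all functions $r(S)=\dim\sum_{i\in S}U_i$, where the $U_i$ are subspaces of a finite-dimensional space over $\mathbb F$. Ingleton's inequality [12] is an example, and Shannon entropy violates it [11].

**Theorem 6.** *Let $\mathbb F$ be any field and let $q\ge1$. The functions $S\mapsto\mathcal T_q(\pi_S)$ satisfy every linear rank inequality over $\mathbb F$ if and only if $q\ge2$.*

**Proof.** Suppose $q\ge2$. Let $N=|A|$, and let $D_i(x)$ be the complement of the block of $\pi_i$ that contains $x$. Then
$$(q-1)\mathcal T_q(\pi_S)=\frac1N\sum_{x\in A}\gamma\Big(\Big|\bigcup_{i\in S}D_i(x)\Big|\Big),\qquad\gamma(j)=1-(1-j/N)^{q-1}.$$
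The function $\gamma$ is concave and nondecreasing on $[0,N]$, with $\gamma(0)=0$. As in (1), it agrees on the integers with a nonnegative combination of the functions $\min(j,t)$ for $t=1,\dots,N$.

Each function $S\mapsto\min(|\bigcup_{i\in S}D_i(x)|,t)$ is a positive multiple of a rank function, by the usual representation of uniform matroids. Namely, assign to the objects distinct Vandermonde vectors in $\mathbb K^t$, where $\mathbb K$ is a finite extension of $\mathbb F$ with at least $N$ elements. Let $U_i$ be the $\mathbb K$-span of the vectors of $D_i(x)$. Viewing these spaces over $\mathbb F$ multiplies all dimensions by the same constant.

Now suppose $1\le q<2$. We construct a rank inequality that fails. Let $A$ consist of the vertices of the cube $\{0,1\}^k$ and one further object $*$. The index set is $E=PART(A)$. For a set function $r$ on $E$, define the linear expressions
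$$D(\pi,\sigma)=r(E)-r(\{\rho:\pi\text{ or }\sigma\text{ refines }\rho\}),\qquad D(\pi)=D(\pi,\pi).$$
Call a term $D(\pi,\sigma)$ *null* if $\pi\wedge\sigma$ is the partition into singletons. For $B\subseteq A$, let $[B]$ consist of the block $B$ and singletons. For a set $F$ of cube edges, let $[F]$ be the partition of $A$ into the connected components of $(A,F)$.

Suppose $r$ is the rank function of subspaces $U_\rho$ with sum $U$. Let $V_\pi\subseteq U^*$ be the annihilator of all $U_\rho$ such that $\pi$ refines $\rho$. Then $D(\pi,\sigma)=\dim(V_\pi\cap V_\sigma)$, and $V_\pi\subseteq V_\sigma$ whenever $\pi$ refines $\sigma$. Put $W_F=\sum_{e\in F}V_{[e]}\subseteq V_{[F]}$, and let $W$ be this sum over all cube edges. We bound $\dim W$ in two ways.

For disjoint edge sets,
$$\dim W_{F\cup F'}\ge\dim W_F+\dim W_{F'}-D([F],[F']).$$
Assemble the edges of each coordinate direction one at a time, and then unite the directions one at a time. Every error term is null. Indeed, edges of one direction are disjoint, and an edge of direction $j$ meets a subcube in the directions $1,\dots,j-1$ in at most one vertex. Hence $\dim W\ge\sum_eD([e])$, up to subtracting null terms.

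Next, put $P=\sum_uV_{[u*]}$, summed over cube vertices. For an edge $e=uv$, the spaces $V_{[e]}$, $V_{[u*]}$ and $V_{[v*]}$ all lie in $V_{[uv*]}$. Therefore
$$\dim\big((V_{[e]}+P)/P\big)\le D([uv*])-D([u*])-D([v*])+D([u*],[v*]),$$
and the last term is null. Summing over the edges and comparing the two bounds gives the linear rank inequality
$$\sum_eD([e])\le\sum_uD([u*])+\sum_{e=uv}\big(D([uv*])-D([u*])-D([v*])\big)+Z,\tag{11}$$
where $Z$ is a fixed sum of null terms.

Evaluate (11) at $r(S)=\mathcal T_q(\bigwedge_{\rho\in S}\rho)$. All null terms vanish, and $D([B])=|A|^{-q}\lambda(|B|)$. Here $\lambda(x)=(x^q-x)/(q-1)$, or $\lambda(x)=x\ln x$ if $q=1$. The cube has $2^k$ vertices and $k2^{k-1}$ edges, so (11) becomes
$$\lambda(3)\ge(3-2/k)\lambda(2).$$
However, $\lambda(0)=\lambda(1)=0$ and $\lambda'''(x)=q(q-2)x^{q-3}<0$ for $x>0$. The third difference of $\lambda$ at 0, which equals $\lambda(3)-3\lambda(2)$, is therefore negative. So (11) fails for large $k$. □

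Thus, for $1<q<2$, Theorem 1 cannot be obtained from any representation by subspaces or coverage functions.

## 7 Conclusions

In this paper, we showed that every information inequality remains valid when the surprisal is passed through a concave nondecreasing function. Up to absolute constants, the resulting entropies account for all concave entropies with the triangle law under $\mathcal C^1$, and for all sum-form entropies with the triangle law under $\mathcal C^2$. Each of these distances, normalized or not, is therefore within a constant factor of the Shannon distance between suitably recoded clusterings. The Tsallis family has two exact thresholds: $q=1$ for information inequalities and $q=2$ for linear rank inequalities.

We do not claim that the constants 3, 48 and 128 are optimal, and we have not bounded the size of the recoded data set. Theorem 5 does not cover $d^2$ for general entropies outside the sum form. By Theorem 4, that case is as general as the corresponding question for arbitrary polymatroids.

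## References

[1] J. Aczél, B. Forte, and C.T. Ng, "Why the Shannon and Hartley Entropies Are 'Natural'," *Advances in Applied Probability*, vol. 6, pp. 131–146, 1974. See also [3], [4] for surveys.

[2] N. Alon and A. Orlitsky, "A Lower Bound on the Expected Length of One-to-One Codes," *IEEE Trans. Information Theory*, vol. 40, pp. 1670–1672, 1994.

[3] J. Aczél and Z. Daróczy, *On Measures of Information and Their Characterizations*. Academic Press, 1975.

[4] I. Csiszár, "Axiomatic Characterizations of Information Measures," *Entropy*, vol. 10, pp. 261–273, 2008.

[5] J.L. Bentley and A.C. Yao, "An Almost Optimal Algorithm for Unbounded Searching," *Information Processing Letters*, vol. 5, pp. 82–87, 1976.

[6] J. Bilmes and W. Bai, "Deep Submodular Functions," arXiv:1701.08939, 2017.

[7] Z. Daróczy, "Generalized Information Functions," *Information and Control*, vol. 16, pp. 36–51, 1970.

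[8] R.A. DeVore and G.G. Lorentz, *Constructive Approximation*. Springer, 1993.

[9] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*. Springer, 1997.

[10] S. Furuichi, "Information Theoretical Properties of Tsallis Entropies," *J. Mathematical Physics*, vol. 47, 023302, 2006.

[11] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, "Inequalities for Shannon Entropy and Kolmogorov Complexity," *J. Computer and System Sciences*, vol. 60, pp. 442–464, 2000.

[12] A.W. Ingleton, "Representation of Matroids," *Combinatorial Mathematics and Its Applications*, pp. 149–167, Academic Press, 1971.

[13] R. Iyer, "Explicit Entropic Constructions for Coverage, Facility Location, and Graph Cuts," arXiv:2601.12724, 2026.

[14] N. Linden, M. Mosonyi, and A. Winter, "The Structure of Rényi Entropic Inequalities," *Proc. Royal Soc. A*, vol. 469, 20120737, 2013.

[15] R. López de Mántaras, "A Distance-Based Attribute Selection Measure for Decision Tree Induction," *Machine Learning*, vol. 6, pp. 81–92, 1991.

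[16] P. Luo, H. Xiong, G. Zhan, J. Wu, and Z. Shi, "Information-Theoretic Distance Measures for Clustering Validation: Generalization and Normalization," *IEEE Trans. Knowledge and Data Eng.*, vol. 21, no. 9, 2009, doi:10.1109/TKDE.2008.200.

[17] P. Luo, G. Zhan, Q. He, Z. Shi, and K. Lü, "On Defining Partition Entropy by Inequalities," *IEEE Trans. Information Theory*, vol. 53, pp. 3233–3239, 2007.

[18] F. Matúš, "Infinitely Many Information Inequalities," *Proc. IEEE Int'l Symp. Information Theory*, pp. 41–44, 2007.

[19] F. Matúš, "Two Constructions on Limits of Entropy Functions," *IEEE Trans. Information Theory*, vol. 53, pp. 320–330, 2007.

[20] F. Matúš and L. Csirmaz, "Entropy Region and Convolution," *IEEE Trans. Information Theory*, vol. 62, pp. 6007–6018, 2016; arXiv:1310.5957.

[21] M. Meilă, "Comparing Clusterings—An Information Based Distance," *J. Multivariate Analysis*, vol. 98, pp. 873–895, 2007.

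[22] M. Meilă, "Local Equivalences of Distances between Clusterings—A Geometric Perspective," *Machine Learning*, vol. 86, pp. 369–389, 2012.

[23] S. Romano, N.X. Vinh, J. Bailey, and K. Verspoor, "Adjusting for Chance Clustering Comparison Measures," *J. Machine Learning Research*, vol. 17, no. 134, pp. 1–32, 2016.

[24] D.A. Simovici and S. Jaroszewicz, "A Generalization of Conditional Entropy," Univ. of Massachusetts Boston, cs.umb.edu/~dsim/papersps/ce.pdf.

[25] V. Vilasini and R. Colbeck, "Analysing Causal Structures Using Tsallis Entropies," *Physical Rev. A*, vol. 100, 062108, 2019.

[26] Z. Zhang and R.W. Yeung, "A Non-Shannon-Type Conditional Inequality of Information Quantities," *IEEE Trans. Information Theory*, vol. 43, pp. 1982–1986, 1997.

[27] Z. Zhang and R.W. Yeung, "On Characterization of Entropy Function via Information Inequalities," *IEEE Trans. Information Theory*, vol. 44, pp. 1440–1452, 1998.
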